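# Regret Tails in Adaptive Linear-Quadratic Control: The Optimal Exponent and a Self-Confirming Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unlikely a large regret can be made in adaptive linear-quadratic control when the expected regret over $T$ steps is limited to a budget $b\ge\sqrt T$. The answer changes abruptly at a regret of $\rho_*T$, where $\rho_*$ is the excess cost of the worst model that looks correct under its own optimal feedback. Below this threshold, the optimal probability of a regret $r\gtrsim b$ has an exponent of order $rb/T$. Above it, the exponent is of order $r$. The lower bound holds at every interior system with a nonzero state matrix. It is matched by certainty equivalence with constrained least squares and input noise, which needs no stabilizing controller and no confidence parameter. Consequently, the minimax regret at confidence $1-\delta$ is of order $\sqrt{T\ln(1/\delta)}+\ln(1/\delta)$, with no $\ln T$ factor. Among policies with $O(\sqrt T)$ expected regret, it is of order $\min\{\sqrt T\ln(1/\delta),T\}+\ln(1/\delta)$.

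## 1. Introduction

The adaptive linear-quadratic regulator (LQR) is a basic model of reinforcement learning with continuous states and actions. A learner steers an unknown linear system and pays a quadratic cost. Its regret is the excess over the long-run cost of the best controller for that system. The optimal regret is known to grow like $\sqrt T$ (Abbasi-Yadkori and Szepesvári 2011, Cohen et al. 2019, Mania et al. 2019, Simchowitz and Foster 2020).

These results leave the tail of the regret undetermined. Existing guarantees typically hold in expectation, asymptotically, or with probability $1-\delta$ for a $\delta$ supplied to the algorithm. They do not say how small the probability of a given loss could be made. This matters in control, where a wrong model can keep a poor controller in place for the whole horizon or destabilize the plant. We answer two questions that, to our knowledge, have remained open:

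> *Given a budget on expected regret, what is the lightest possible regret tail in adaptive LQR?*
>
> *Can one policy attain it at all thresholds, without being given a stabilizing controller?*

### 1.1 Our Contributions

1. **We prove a tail lower bound at individual systems.** If a policy has expected regret at most $b$ on the parameter set, it incurs regret $r$ with probability at least $\exp(-O(rb/T))$ at every interior system with a nonzero state matrix. This holds up to $r=(\rho_*-\varepsilon)T$, where $\rho_*$ is defined in (4) below.

2. **We match the bound and show that the threshold is sharp.** A certainty-equivalent controller attains both rows of Table 1. For $b=\sqrt T$, the exponent jumps from order $\sqrt T$ to order $T$ as $r/T$ crosses $\rho_*$. For budgets $b=T^\alpha$, the controller does not need to know $T$.

3. **We determine the optimal dependence on the confidence level.** We give matching upper and lower bounds on regret quantiles, both for unrestricted policies and for policies with $O(\sqrt T)$ expected regret.

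| Regret threshold $r$ | Optimal order of $-\ln\mathbb P_\theta(\mathrm{Reg}_T\ge r)$ |
|---|---|
| $Cb\le r\le(\rho_*-\varepsilon)T$ | $rb/T$ |
| $r\ge(\rho_*+\varepsilon)T$ | $r$ |

*Table 1. Optimal tail among policies with expected regret $O(b)$, for $\sqrt T\le b=o(T)$.*

The bounds are tight in $T$, $b$, $r$ and $\delta$. Their constants depend on the parameter set and can be very large. We do not optimize the dependence on dimension.

### 1.2 Related Work

**Regret in Adaptive LQR.** The closest guarantee is that of Simchowitz and Foster (2020). Given a stabilizing controller and $\delta<1/T$, they obtain regret $O(\sqrt{T\ln(1/\delta)})$ plus a term polynomial in $\ln(1/\delta)$. They also prove a $\sqrt T$ lower bound in expectation, which Ziemann and Sandberg (2025) extend. When a stabilizing controller is available, Jedra and Proutiere (2022) obtain $\tilde O(\sqrt T)$ regret in expectation, Lu and Mo (2023) obtain it almost surely, and Wang and Janson (2022) obtain $O(\sqrt T)$ in probability. Lale et al. (2022) obtain $\tilde O(\sqrt T)$ with high probability without such a controller. Liu (2026) studies minimax rates for structured systems. We know of no earlier lower bound on the regret tail in this model. Our proofs use the perturbation of Simchowitz and Foster and their observation that the Gram matrix grows at two different rates.

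**Regret Tails in Bandits.** Fan and Glynn (2021) show that optimized bandit algorithms have heavy regret tails. Simchi-Levi, Zheng and Zhu (2023) show that under worst-case expected regret of order $T^\alpha$, the optimal worst-case tail exponent is of order $r/T^{1-\alpha}$. Related high-probability lower bounds appear in Gerchinovitz and Lattimore (2016). Theorem 1 uses the change-of-measure scheme of these papers. The control problem additionally has unbounded states and possible instability, and the exponent $rb/T$ arises at a fixed system.

**Closed-Loop Identifiability.** It is classical that certainty equivalence can settle on a wrong model that its own closed loop cannot refute (Borkar and Varaiya 1979, Polderman 1986, Campi and Kumar 1998). We borrow the name *self-confirming* for such models from Fudenberg and Levine (1993).

**Switching and Finite Gain.** Our controller uses hysteresis (Middleton et al. 1988) and a dwell time (Morse 1996). Finite-gain bounds for other adaptive controllers are given by Miller and Shahab (2018), Rantzer (2021) and Ghai et al. (2022). We prove such a bound for least squares, in a form that also controls the energy on small sets of times.

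### 1.3 Organization and Notation

Section 2 gives the model. Sections 3 and 4 state the lower and upper bounds, Section 5 extends them, and Section 6 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Positive constants $c,C$ may change from line to line. They depend only on the parameter set, the cost matrices, and the parameters $L,\alpha$ of Algorithm 1. Primed constants may also depend on the true system $\theta$ and a tolerance $\varepsilon$. The symbol $\asymp$ means equality up to such constants.

## 2. The Setup

The state $x_t\in\mathbb R^{d_x}$ and the input $u_t\in\mathbb R^{d_u}$ satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad x_1=0 .$$
Here $\theta=[A\ B]$, $z_t=(x_t,u_t)\in\mathbb R^d$, and the $w_t$ are independent $N(0,I)$ vectors. The cost of step $t$ is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$. The learner knows only that $\theta\in\Theta$, where $\Theta$ is a compact set of stabilizable systems. No single feedback gain needs to stabilize all of $\Theta$. A policy chooses $u_t$ from the past and its own randomness, and it may know $T$.

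We use standard facts about the Riccati equation (Lancaster and Rodman 1995). Its positive definite solution $P=P(\theta)$ is smooth on the open set of stabilizable systems. Put
$$H=R+B^\top PB,\qquad K=-H^{-1}B^\top PA,\qquad F=A+BK,\qquad J=\operatorname{tr}P .$$
Then $K$ is the optimal gain, $J$ is the optimal average cost, and
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0. \tag{1}$$
For all $x$ and $u$,
$$x^\top Qx+u^\top Ru=x^\top Px-(Ax+Bu)^\top P(Ax+Bu)+(u-Kx)^\top H(u-Kx). \tag{2}$$
By compactness, these matrices are bounded and Lipschitz on $\Theta$. By (1), $\|F^k\|_{\rm op}\le Ce^{-ck}$ uniformly on $\Theta$.

Define the regret and the deviation from optimal feedback by
$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t-TJ(\theta),\qquad v_t=u_t-K(\theta)x_t,\qquad \mathcal E_T=\sum_{t=1}^T\|v_t\|^2 .$$

**Lemma 1.** *For every policy, $\theta\in\Theta$ and $y\ge1$, with probability at least $1-Ce^{-y}$,*
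$$c\,\mathcal E_T-C(\sqrt{Ty}+y)\le \mathrm{Reg}_T\le C\,\mathcal E_T+C(\sqrt{Ty}+y).$$

### 2.1 Regret Budgets and Self-Confirming Models

**1. Regret budget.** Let $b\ge\sqrt T$. A policy is *$b$-efficient* if, for each $\vartheta\in\Theta$, either $\mathbb E_\vartheta[\mathrm{Reg}_T]\le b$ or $\mathbb P_\vartheta(\mathrm{Reg}_T\le b)\ge1/2$. The second alternative lets the lower bound cover policies that have only high-probability guarantees.

**2. Self-confirming models.** For a true system $\theta$ and a model $\vartheta\in\Theta$, define
$$\Xi_\theta(\vartheta)=(\vartheta-\theta)\begin{bmatrix}I\\K(\vartheta)\end{bmatrix}. \tag{3}$$
The model is *self-confirming* if $\Xi_\theta(\vartheta)=0$. In that case the two systems produce the same data under the gain $K(\vartheta)$. The self-confirming models form a compact set containing $\theta$, and we put
$$\rho_*=\rho_*(\theta)=\max\{J(\vartheta)-J(\theta):\vartheta\in\Theta,\ \Xi_\theta(\vartheta)=0\}. \tag{4}$$

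**3. Regular systems.** A system $\theta=[A\ B]$ is *regular* if it lies in the interior of $\Theta$ and $A\ne0$.

## 3. Tail Lower Bound: What No Controller Can Avoid

**Theorem 1.** *Let $T\ge2$, $b\ge\sqrt T$ and $\theta\in\Theta$.*

*1. If $\vartheta$ is self-confirming for $\theta$, every $b$-efficient policy satisfies*
$$\mathbb P_\theta\Big(\mathrm{Reg}_T\ge T\big(J(\vartheta)-J(\theta)\big)-C\sqrt T\Big)\ge c\exp\big(-Cb\|\vartheta-\theta\|^2\big).$$

*2. If $\theta$ is regular, then $\rho_*>0$. For $\varepsilon>0$, $T\ge C'$ and $\sqrt T\le r\le(\rho_*-\varepsilon)T$, every $b$-efficient policy satisfies*
$$\mathbb P_\theta(\mathrm{Reg}_T\ge r)\ge c'\exp(-C'rb/T).$$

*3. For every policy and $r\ge0$, $\ \mathbb P_\theta(\mathrm{Reg}_T\ge r)\ge\exp(-C(r+T))$.*

When $\vartheta$ is the true system, an efficient policy deviates from $K(\vartheta)$ with total energy $O(b)$. Only these deviations distinguish $\vartheta$ from $\theta$. A typical trajectory of $\vartheta$ therefore cannot be too unlikely under $\theta$. The next lemma supplies self-confirming models at every small distance.

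**Lemma 2.** *Let $\theta$ be regular. There is $s_0>0$ such that, for every $s\in(0,s_0]$, some self-confirming $\vartheta_s\in\Theta$ satisfies $\|\vartheta_s-\theta\|\le C's$ and $J(\vartheta_s)-J(\theta)\ge c's^2$.*

## 4. Tail Upper Bound: What Certainty Equivalence Attains

### 4.1 The Controller

Fix an integer $L\ge2$ with $\|F(\vartheta)^L\|_{\rm op}\le1/2$ for all $\vartheta\in\Theta$. For $\alpha\in[1/2,1)$ and $\gamma\ge1$, let
$$b(t)=\min\{t,\gamma t^\alpha\},\qquad \sigma_t^2=\frac{b(t)}t,\qquad \ell_n(\vartheta)=\sum_{s=1}^n\|x_{s+1}-\vartheta z_s\|^2 .$$

> **Algorithm 1 (Lazy certainty equivalence).** Start with any model $\hat\theta\in\Theta$. At each time $t=1,2,\dots$:
>
> 1. If $L$ divides $t-1$ and $\ell_{t-1}(\hat\theta)>\min_\Theta\ell_{t-1}+1$, replace $\hat\theta$ by a minimizer of $\ell_{t-1}$ over $\Theta$.
> 2. Set $\hat\theta_t=\hat\theta$, draw a fresh $\eta_t\sim N(0,\sigma_t^2I)$, and play $u_t=K(\hat\theta_t)x_t+\eta_t$.

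### 4.2 The Guarantees

**Theorem 2.** *For every $\theta\in\Theta$ and $T\ge2$, Algorithm 1 has the following properties, where $b=b(T)$. No constant depends on $\gamma$.*

*1. (Tail below the threshold.) For every $y\ge1$,*
$$\mathbb P_\theta\big(\mathrm{Reg}_T\ge C(b+yT/b)\big)\le e^{-y}.$$
*Hence $\mathbb E_\theta[\mathrm{Reg}_T]\le Cb$, and $\mathbb P_\theta(\mathrm{Reg}_T\ge r)\le\exp(-crb/T)$ for all $r\ge Cb$.*

*2. (Tail above the threshold.) Let $\varepsilon>0$. If $b\le c'T$, then for all $r\ge(\rho_*+\varepsilon)T$,*
$$\mathbb P_\theta(\mathrm{Reg}_T\ge r)\le C\exp(-c'r).$$

*3. (Finite gain.) For every noise sequence,*
$$\sum_{t\le T}c_t\le C\Big(1+\sum_{t\le T}\big(\|w_t\|^2+\|\eta_t\|^2\big)\Big).$$
*Hence $\mathbb P_\theta(\mathrm{Reg}_T\ge C(T+y))\le e^{-y}$ for all $y\ge1$.*

Theorems 1 and 2 together give Table 1.

**Corollary 1.** *Let $\theta$ be regular, $\varepsilon>0$, $T\ge C'$ and $\sqrt T\le b\le c'T$. Algorithm 1 with $\alpha=1/2$ and $\gamma=b/\sqrt T$ has expected regret $O(b)$ on $\Theta$, and its tail exponents at $\theta$ are those of Table 1. No policy with expected regret $O(b)$ on $\Theta$ has an exponent of larger order at any threshold in the table. For $b=T^\alpha$, the same holds for the choice $\gamma=1$ with that $\alpha$, which does not use the horizon.*

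All three parts of Theorem 2 rest on a deterministic lemma. Let $\Delta_t=\hat\theta_t-\theta$. Let $m(t)=L\lfloor(t-1)/L\rfloor$ be the number of transitions available at the latest check, and put
$$q_t=\sum_{s\le m(t)}\|\Delta_tz_s\|^2,\qquad \omega_t=\|w_t\|^2+\|\eta_t\|^2,\qquad S_n=\sum_{t\le n}\|z_t\|^2,\qquad W_n=\sum_{t\le n}\omega_t .$$
Write $S_n^{[k]}$ and $W_n^{[k]}$ for the sums of the $k$ largest terms of $S_n$ and $W_n$.

**Lemma 3.** *On every trajectory of Algorithm 1, $S_n\le C(1+W_n)$. Moreover, suppose $\beta\ge1$ and $q_t\le\beta$ for all $t\le n$, and put $\Lambda=\beta\ln(1+S_n/\beta)$. Then for $1\le k\le n$,*
$$S_n^{[k]}\le C\big(W_n^{[k]}+\Lambda\big),\qquad \sum_{t\le n}\|\Delta_tz_t\|^2\le C\big(W_n^{[1]}+\Lambda\big).$$

**Remarks.**

1. **Stability.** A gain in use may destabilize the true system. Lemma 3 shows that a growing state reveals the model error quickly enough to keep the total energy proportional to that of the noise.

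2. **No logarithmic factors.** A self-normalized bound with an isotropic regularizer would cost a factor $\ln T$. We use a regularizer that follows the two growth rates of the Gram matrix, and we establish these rates by induction along the trajectory.

3. **Why the exponent jumps.** To sustain a self-confirming model, the process noise only has to disguise the effect of the input noise, whose energy is $O(b)$. To sustain any other model, it has to disguise an effect of the state, whose energy is of order $T$.

## 5. Consequences and Extensions

### 5.1 Regret at a Given Confidence Level

Define the worst-case regret quantile of a policy $\pi$ by
$$\mathcal Q_T^\pi(\delta)=\inf\Big\{r:\sup_{\theta\in\Theta}\mathbb P_\theta(\mathrm{Reg}_T>r)\le\delta\Big\}.$$

**Theorem 3.** *Suppose $\Theta$ has nonempty interior. There are $T_0$ and $\delta_0>0$ such that the following hold for all $T\ge T_0$ and $\delta\le\delta_0$.*

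*1. Over all policies, including those tuned to $T$ and $\delta$,*
$$\inf_\pi\mathcal Q_T^\pi(\delta)\asymp\sqrt{T\ln(1/\delta)}+\ln(1/\delta).$$

*2. Fix a sufficiently large $C_0$, on which $T_0$, $\delta_0$ and the implied constants may depend. Over policies with expected regret at most $C_0\sqrt T$ on $\Theta$,*
$$\inf_\pi\mathcal Q_T^\pi(\delta)\asymp\min\{\sqrt T\ln(1/\delta),\,T\}+\ln(1/\delta).$$
*Algorithm 1 with $\alpha=1/2$ and $\gamma=1$ attains this order for all such $T$ and $\delta$ at once.*

The factor $\sqrt{\ln(1/\delta)}$ in the bound of Simchowitz and Foster (2020) is therefore necessary. No single policy attains it at every confidence level.

### 5.2 Structured Parameter Sets

Theorem 2 and parts 1 and 3 of Theorem 1 do not require $\Theta$ to have an interior. They give the following statement directly.

**Corollary 2.** *Fix any $\theta\in\Theta$, $\alpha\in[1/2,1)$ and $\rho>0$. Among policies with expected regret $O(T^\alpha)$ on $\Theta$, the optimal order of $-\ln\mathbb P_\theta(\mathrm{Reg}_T\ge\rho T)$ is $T^\alpha$ if $\rho<\rho_*$, and $T$ if $\rho>\rho_*$.*

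For example, take a scalar system with $Q=R=1$, known $A=1/2$, unknown $B\in[-1,1]$, and true value $B=1$. The only wrong self-confirming model is $B=0$, which considers the input useless and never applies it. Thus $\rho_*=\frac43-\frac{1+\sqrt{65}}8\approx0.2006$. With $O(\sqrt T)$ expected regret, the best exponent is of order $\sqrt T$ for a regret of $0.19T$, and of order $T$ for a regret of $0.21T$.

## 6. Conclusion

We have determined the order of the optimal regret tail in adaptive LQR on both sides of the threshold set by the worst self-confirming model. Certainty equivalence with input noise attains it. The behavior at the threshold itself, the exact constants and their dependence on dimension, and the partially observed case remain open.

## Appendix A. Proofs for Section 2

We first collect standard Gaussian inequalities.

**Lemma 4.** *Let $g_1,\dots,g_n$ be $N(0,I_p)$ vectors, each independent of the past. Let $m_t$, $G_t$ and $\zeta_t$ be determined before $g_t$ is drawn. For $y>0$, each statement below holds with probability at least $1-e^{-y}$.*

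*(a) For fixed $\lambda>0$, $\ \sum_tm_t^\top g_t\le\frac\lambda2\sum_t\|m_t\|^2+y/\lambda$.*

*(b) If $\|G_t\|_{\rm op}\le1$, then $\sum_t\|m_t+G_tg_t\|^2\ge\frac12\sum_t\|G_t\|^2-2y$.*

*(c) If the $G_t$ are symmetric, $\|G_t\|_{\rm op}\le1$, and $\sum_t\|G_t\|^2\le N$ for a fixed $N$, then $\sum_t(g_t^\top G_tg_t-\operatorname{tr}G_t)\le3\sqrt{Ny}+4y$.*

*(d) Fix $U\succ0$, and let $V_m=\sum_{t\le m}\zeta_t\zeta_t^\top$ and $M_m=\sum_{t\le m}g_t\zeta_t^\top$. For all $m\le n$,*
$$\operatorname{tr}\big(M_m(V_m+U)^{-1}M_m^\top\big)\le p\big(\ln\det(I+U^{-1}V_m)+2y+2\ln p\big).$$

*(e) For fixed $1\le k\le n$, the $k$ largest values of $\|g_t\|^2$ sum to at most $4k\ln(en/k)+2pk+4y$.*

**Proof.** Parts (a)–(c) follow by iterated conditioning and Markov's inequality from
$$\mathbb Ee^{\lambda m^\top g}=e^{\lambda^2\|m\|^2/2},\qquad \mathbb Ee^{-\|m+Gg\|^2/2}\le\det(I+GG^\top)^{-1/2}\le e^{-\|G\|^2/4},$$
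$$\mathbb Ee^{\lambda(g^\top Gg-\operatorname{tr}G)}\le e^{2\lambda^2\|G\|^2}\quad(0<\lambda\le1/4).$$
For (c), take $\lambda=\min\{1/4,\sqrt{y/(2N)}\}$. Part (d) is Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), applied to each row of $M_m$ at level $e^{-y}/p$. Part (e) follows from $\mathbb Ee^{\|g\|^2/4}=2^{p/2}$ and a union bound over at most $(en/k)^k$ sets. ∎

Bounded matrices are rescaled by a constant when we apply (b) or (c).

**Proof of Lemma 1.** Write $x_t=\bar x_t+\xi_t$, where
$$\bar x_{t+1}=F\bar x_t+w_t,\qquad \xi_{t+1}=F\xi_t+Bv_t,\qquad \bar x_1=\xi_1=0 .$$
The vector $\xi_{t+1}$ is determined before $w_t$ is drawn. Stability of $F$ gives $\sum_{t\le T+1}\|\xi_t\|^2\le C\mathcal E_T$ and $\sum_{t\le T+1}\|\bar x_t\|^2\le C\sum_{t\le T}\|w_t\|^2$. Since $Ax_t+Bu_t=F\bar x_t+\xi_{t+1}$, summing (2) gives
$$\mathrm{Reg}_T=\Big[\sum_tv_t^\top Hv_t-x_{T+1}^\top Px_{T+1}\Big]+2\sum_tw_t^\top P\xi_{t+1}+\sum_t\big(2w_t^\top PF\bar x_t+w_t^\top Pw_t-J\big).$$

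The bracket is at most $C\mathcal E_T$. To bound it from below, apply (2) to the pairs $(\xi_t,K\xi_t+v_t)$:
$$\sum_tv_t^\top Hv_t-\xi_{T+1}^\top P\xi_{T+1}=\sum_t\Big(\xi_t^\top Q\xi_t+(K\xi_t+v_t)^\top R(K\xi_t+v_t)\Big)\ge3c_1\mathcal E_T$$
for a constant $c_1>0$. Expand $x_{T+1}=\bar x_{T+1}+\xi_{T+1}$ and use $\|\xi_{T+1}\|^2\le C\mathcal E_T$ on the cross term. This shows that the bracket is at least $2c_1\mathcal E_T-C\|\bar x_{T+1}\|^2$. The Gaussian vector $\bar x_{T+1}$ has bounded covariance, so $\|\bar x_{T+1}\|^2\le Cy$ with probability at least $1-e^{-y}$.

By Lemma 4(a), with a small constant $\lambda$ and both signs, the second term has absolute value at most $c_1\mathcal E_T+Cy$.

The third term is a centered quadratic form in $(w_1,\dots,w_T)$ with bounded operator norm. By Lemma 4(c), applied once to the stacked vector for each sign, its absolute value is at most $C(\sqrt{Ty}+y)$. A union bound finishes the proof. ∎

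## Appendix B. Proofs for Section 3

**Proof of Lemma 2.** If $F=0$, then (1) gives $K=0$ and hence $A=0$. So $F\ne0$, and we can fix $Y\in\mathbb R^{d_x\times d_u}$ with $Y^\top PF\ne0$. Consider the equation
$$K_s=K(\vartheta_s),\qquad \vartheta_s=[\,A-sYK_s\quad B+sY\,].$$
At $s=0$ it is solved by $K$, and the derivative of $K_s-K(\vartheta_s)$ with respect to $K_s$ is the identity. The implicit function theorem gives a smooth solution for small $s$. Then $\vartheta_s\in\Theta$, $\|\vartheta_s-\theta\|\le C's$, and $\Xi_\theta(\vartheta_s)=0$.

Put $P_s=P(\vartheta_s)$ and $F_s=F(\vartheta_s)=A+BK_s$. Combine (1) for $\vartheta_s$ with (2) for $\theta$ at $u=K_sx$. This gives
$$P_s-P=\sum_{i\ge0}(F_s^i)^\top(K_s-K)^\top H(K_s-K)F_s^i .$$
Therefore $P_s-P=O(s^2)$ and $J(\vartheta_s)-J(\theta)\ge c\|K_s-K\|^2$.

Finally, differentiate $RK_s+(B+sY)^\top P_s(A+BK_s)=0$ at $s=0$. We get $\dot K_0=-H^{-1}Y^\top PF\ne0$. Hence $\|K_s-K\|\ge c's$ for small $s$. ∎

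**Proof of Theorem 1.**

**1.** Run the policy on $\vartheta$, and let $\mathrm{Reg}^\vartheta_T$, $v^\vartheta_t$ and $\mathcal E^\vartheta_T$ refer to that system. Integrating the lower bound of Lemma 1 shows that the negative part of $\mathrm{Reg}^\vartheta_T$ has mean at most $C\sqrt T$. By Markov's inequality, either form of $b$-efficiency implies
$$\mathbb P_\vartheta(\mathrm{Reg}^\vartheta_T\le Cb)\ge1/2 .$$

Let $m_t=(\theta-\vartheta)z_t$. Because $\vartheta$ is self-confirming, $m_t=(\theta-\vartheta)(0,v^\vartheta_t)$. With $w_t=x_{t+1}-\vartheta z_t$, the log-likelihood ratio of the trajectory is
$$\ln\frac{d\mathbb P_\theta}{d\mathbb P_\vartheta}=\sum_tm_t^\top w_t-\frac12\sum_t\|m_t\|^2 .$$
By Lemma 4(a) with $\lambda=1$, it is at least $-\|\theta-\vartheta\|^2\mathcal E^\vartheta_T-y$ with $\mathbb P_\vartheta$-probability at least $1-e^{-y}$.

Take $y$ to be a large constant here and in Lemma 1. On an event of $\mathbb P_\vartheta$-probability at least $1/4$, we then have
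$$\mathcal E^\vartheta_T\le Cb,\qquad \sum_tc_t\ge TJ(\vartheta)-C\sqrt T,\qquad \frac{d\mathbb P_\theta}{d\mathbb P_\vartheta}\ge c\,e^{-Cb\|\theta-\vartheta\|^2}.$$
Integrating the likelihood ratio over this event proves the claim.

**2.** Lemma 2 gives $\rho_*>0$. Choose $s^2=C'r/T$, with $C'$ large enough that $T(J(\vartheta_s)-J(\theta))-C\sqrt T\ge r$. This is possible whenever $\sqrt T\le r\le c'T$, and part 1 gives the claim in that range.

If $c'T<r\le(\rho_*-\varepsilon)T$, apply part 1 to a maximizer in (4). For large $T$ we have $\rho_*T-C\sqrt T\ge r$. The exponent is at most $Cb\le C'rb/T$.

**3.** Given $u_1$, the first coordinate of $x_2$ is Gaussian with variance one. Its absolute value exceeds $a\ge0$ with probability at least $\exp(-C(1+a^2))$. Take $a^2=(r+TJ(\theta))/\lambda_{\min}(Q)$ and use that all costs are nonnegative. ∎

## Appendix C. Proofs for Section 4

We use two facts throughout. The update rule gives $\ell_{m(t)}(\hat\theta_t)\le\ell_{m(t)}(\theta)+1$, that is,
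$$q_t\le1+2\sum_{s\le m(t)}w_s^\top\Delta_tz_s. \tag{5}$$
Also, with $\hat\theta_t=[\hat A_t\ \hat B_t]$,
$$x_{t+1}=F(\hat\theta_t)x_t+w_t+p_t,\qquad p_t=\hat B_t\eta_t-\Delta_tz_t. \tag{6}$$

**Proof of Lemma 3.** We prove the second assertion first. Split time into blocks $I_j=\{jL+1,\dots,(j+1)L\}\cap[1,n]$ for $j\ge0$. The model is constant on each block. Define
$$Z_j=\sum_{t\in I_j}z_tz_t^\top,\qquad N_j=\Big(I+\frac1\beta\sum_{i<j}Z_i\Big)^{-1},\qquad \nu_j=\operatorname{tr}(N_j-N_{j+1}),\qquad a_j=\operatorname{tr}(N_{j+1}Z_j).$$
The matrices $N_j$ decrease from $N_0=I$. The inequality $1-u\le-\ln u$, applied to eigenvalues, gives
$$a_j=\beta\operatorname{tr}(I-N_{j+1}N_j^{-1})\le\beta\ln(\det N_j/\det N_{j+1}).$$
Hence
$$\sum_j\nu_j\le d,\qquad \sum_ja_j\le d\Lambda. \tag{7}$$

For $t\in I_j$ we have $\operatorname{tr}(\Delta_tN_j^{-1}\Delta_t^\top)=\|\Delta_t\|^2+q_t/\beta\le C$. Thus $\|\Delta_tz\|^2\le Cz^\top N_jz$ for every $z$, and
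$$D_j:=\sum_{t\in I_j}\|\Delta_tz_t\|^2\le C\operatorname{tr}(N_jZ_j)\le C(\nu_j\operatorname{tr}Z_j+a_j). \tag{8}$$

Let $X_j=\|x_{jL+1}\|^2$ and $\bar\omega_j=\sum_{t\in I_j}\omega_t$. The gains and the block length are bounded, so $\operatorname{tr}Z_j\le C(X_j+\bar\omega_j)$. Iterate (6) over a complete block and use $\|F(\hat\theta_t)^L\|_{\rm op}\le1/2$:
$$X_{j+1}\le\tfrac12X_j+C(\bar\omega_j+D_j)\le\tfrac12(1+C\nu_j)X_j+C(\bar\omega_j+a_j).$$
By (7), $\prod_j(1+C\nu_j)\le e^{Cd}$. Since $X_0=0$, unrolling the recursion gives
$$\operatorname{tr}Z_j\le C\sum_{l=0}^j2^{-l}(\bar\omega_{j-l}+a_{j-l}). \tag{9}$$

Any $k$ times lie in at most $k$ blocks. Sum (9) over these blocks. For each fixed $l$, the terms $\bar\omega_{j-l}$ sum to at most $LW_n^{[k]}$, and the terms $a_{j-l}$ sum to at most $d\Lambda$. This proves the bound on $S_n^{[k]}$.

By (7) and (8), $\sum_jD_j\le C(\max_j\operatorname{tr}Z_j+\Lambda)$. Together with (9), this proves the bound on the prediction errors.

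For the first assertion, (5) implies $q_t\le1+q_t/2+2W_n$, so $\beta=2+4W_n$ is always admissible. Taking $k=n$ gives $S_n/\beta\le C(1+\ln(1+S_n/\beta))$. Hence $S_n\le C\beta$. ∎

**Proof of Theorem 2.** Since $\sigma_t\le1$, each $\omega_t$ is at most the squared norm of a standard Gaussian vector in $\mathbb R^d$, and these vectors are independent. Part 3 therefore follows from Lemma 3 and Lemma 4(e).

For the other parts, note that $\sqrt t\le b(t)\le t$, that $b(t)/\sqrt t$ is nondecreasing, and that $b(t)/t$ is nonincreasing. It follows that
$$b(n)\le\sum_{t\le n}\sigma_t^2\le2b(n),\qquad b(2n)\le2b(n). \tag{10}$$

**1. Tail below the threshold.** Let $\bar k=\lfloor\log_2T\rfloor$. For $0\le k\le\bar k$, epoch $k$ consists of the times in $[n_k,2n_k)$, and
$$n_k=2^k,\qquad b_k=b(n_k),\qquad y_k=y+\bar k-k .$$
Call epoch $k$ *informative* if $y_k\le c_0b_k$, where $c_0<1$ is a small constant. In that case $n_k\ge b_k\ge1/c_0$, so we may assume that $b_k$ is large and $n_k\ge2L$. The other epochs form an initial segment $0,\dots,k_0$.

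Steps 1–3 impose events for each epoch, with failure probability at most $Ce^{-y_k}$. The total failure probability is at most $Ce^{-y}$.

*Step 1: energy.* Lemma 3, Lemma 4(c,e) and (10) give
$$S_{2n_k}\le C(n_k+y_k),\qquad \sum_{t\le2n_k}\|\eta_t\|^2\le C(b_k+y_k). \tag{11}$$
In an informative epoch, $S_{2n_k}\le Cn_k$ with $C$ independent of $c_0$.

*Step 2: excitation.* For informative $k$, we show that
$$\sum_{t\le n_k/2}x_tx_t^\top\succeq cn_kI,\qquad \sum_{t\le n_k/2}z_tz_t^\top\succeq cb_kI. \tag{12}$$
This is a small-ball argument as in Simchowitz et al. (2018). On (11), both matrices have norm at most $Cn_k$. Rounding a unit vector to a net of mesh $c/n_k$ then changes either quadratic form by at most one. Such a net has at most $(Cn_k)^d$ points.

For a fixed unit vector $f$, Lemma 4(b) applied to the process noise gives $\sum_{t\le n_k/2}(f^\top x_t)^2\ge cn_k$, except with probability $e^{-cn_k}$. A union bound over the net gives the first inequality.

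Now consider a unit vector $(f,h)\in\mathbb R^d$. If $\|h\|$ is below a small constant, then
$$\sum_{t\le n_k/2}(f^\top x_t+h^\top u_t)^2\ge\frac12\sum_{t\le n_k/2}(f^\top x_t)^2-\|h\|^2S_{2n_k}\ge cn_k\ge cb_k .$$
For the remaining net points, Lemma 4(b) applied to the input noise, together with (10), gives the lower bound $cb_k$, except with probability $e^{-cb_k}$.

Since $b_k\ge\sqrt{n_k}$, the total failure probability is at most $2(Cn_k)^de^{-cb_k}\le Ce^{-cb_k/2}$. This is at most $Ce^{-y_k}$ when $c_0$ is small.

*Step 3: a two-scale regularizer.* Let $\Gamma\ge1$ be a constant to be chosen. Until it is chosen, $c$ and $C$ do not depend on it. Put
$$\zeta_t=(x_t,v_t),\qquad \psi_k=\Gamma y_k,\qquad \Sigma_k=\operatorname{diag}(n_kI_{d_x},\,b_kI_{d_u}),\qquad U_k=\Sigma_k/\psi_k .$$
For informative $k$, impose Lemma 4(d) with $g_t=w_t$, these $\zeta_t$, and the deterministic matrix $U_k$. We use $V_m$ and $M_m$ as defined there.

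*Step 4: induction.* We claim that, on all these events, every time $t$ in an informative epoch $k$ satisfies
$$\|\Delta_t\|^2\le\Gamma y_k/b_k. \tag{13}$$
Suppose this holds at all earlier times in informative epochs. Let $m=m(t)$, so that $n_k/2\le m<t$.

Since $K(\cdot)$ is Lipschitz, $\|v_s\|^2\le C\|\Delta_s\|^2\|x_s\|^2+2\|\eta_s\|^2$. By (11), the epochs up to $k_0$ contribute at most $C(n_{k_0}+y_{k_0})$ to $\mathcal E_m$. Also $y_{k_0}/b_{k_0}>c_0$. With (11) and the induction hypothesis, this gives
$$\mathcal E_m\le C\Big(b_k+y_{k_0}+\sum_{i=k_0}^kn_i\min\{1,\Gamma y_i/b_i\}\Big). \tag{14}$$
Here $n_i/b_i\le\sqrt{n_i}\le2^{-(k-i)/2}b_k$, $y_i=y_k+k-i$, and $y_{k_0}\le y_k+\log_2n_k$. Hence $\mathcal E_m\le C\psi_kb_k$, and so $V_m\preceq C\psi_k\Sigma_k$.

To bound $V_m$ from below, fix $(f,h)$ and let $\phi=\sum_{s\le m}(f^\top x_s+h^\top v_s)^2$. Since $f^\top x_s+h^\top v_s=(f-K^\top h)^\top x_s+h^\top u_s$, (12) gives $\phi\ge cb_k\|h\|^2$. It also gives
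$$cn_k\|f\|^2\le\sum_{s\le m}(f^\top x_s)^2\le2\phi+2\mathcal E_m\|h\|^2\le C\psi_k\phi .$$
We have shown that
$$cU_k\preceq V_m\preceq C\psi_k^2U_k .$$

Let $\Phi$ be the matrix with $\Phi\,(x,u-Kx)=\Delta_t\,(x,u)$ for all $x,u$. Then $q_t=\operatorname{tr}(\Phi V_m\Phi^\top)$, and $\operatorname{tr}(\Phi(V_m+U_k)\Phi^\top)\le Cq_t$. By (5), the Cauchy–Schwarz inequality and Step 3,
$$q_t\le1+2\operatorname{tr}(\Phi M_m^\top)\le1+C\sqrt{q_t}\,\sqrt{y_k+\ln\psi_k}.$$
Thus $q_t\le C(1+\ln\Gamma)y_k$. By (12),
$$\|\Delta_t\|^2\le Cq_t/b_k\le C_1(1+\ln\Gamma)y_k/b_k,$$
with $C_1$ independent of $\Gamma$. Choosing $\Gamma\ge C_1(1+\ln\Gamma)$ proves (13).

*Step 5: summation.* With (13) established, the derivation of (14) applies to $m=T$ and $k=\bar k$. It also applies when no epoch is informative.

The indices with $b_i=n_i$ contribute at most $2b$ to the sum. If $b_i<n_i$, then $b_i=\gamma n_i^\alpha$ and $b=\gamma T^\alpha$, so
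$$n_i/b_i\le2^{-(1-\alpha)(\bar k-i)}\,T/b .$$
These indices contribute at most $CyT/b$. Finally, $y_{k_0}\le y+\log_2T$. Therefore $\mathcal E_T\le C(b+yT/b)$.

Since $\sqrt{Ty}+y\le2(b+yT/b)$, Lemma 1 gives the same bound on $\mathrm{Reg}_T$ with probability at least $1-Ce^{-y}$. Increasing $y$ by a constant removes the prefactor. The expectation bound follows by integration, using $T/b\le b$. The bound at threshold $r$ follows by taking $y=crb/T$.

**2. Tail above the threshold.** Let $\kappa\in(0,1)$ be small and suppose $b\le\kappa T$. In particular, $\max\{1,\ln T\}\le\sqrt T\le\kappa T$. Call a quantity *negligible* if it is at most $\chi(\kappa)T$, for a deterministic function $\chi$ that does not depend on $T$ or $\gamma$ and tends to zero with $\kappa$.

We apply Lemma 4 a bounded number of times with $y=\kappa T$. All statements below therefore hold together with probability at least $1-Ce^{-\kappa T}$. As in (11), we have $W_T\le CT$, $S_T\le CT$ and $\sum_{t\le T}\|\eta_t\|^2\le C\kappa T$.

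*Step 1: prediction errors.* Apply Lemma 4(d) with $\zeta_t=z_t$ and $U=I$. Its right side is at most $C\kappa T$. For $n\le T$, $\vartheta\in\Theta$ and $q=\sum_{s\le n}\|(\vartheta-\theta)z_s\|^2$, we get
$$\ell_n(\vartheta)-\ell_n(\theta)\ge q-2\sqrt{(q+\|\vartheta-\theta\|^2)\,C\kappa T}\ge q/2-C\kappa T. \tag{15}$$
Thus Lemma 3 applies with $\beta=C\kappa T$, and the corresponding $\Lambda$ is negligible. So is $W_T^{[1]}$, by Lemma 4(e). Hence $D:=\sum_{t\le T}\|\Delta_tz_t\|^2$ and $\sum_{t\le T}\|p_t\|^2$ are negligible.

*Step 2: switches.* Suppose the model is replaced $N$ times up to time $T$, after $\tau_1<\dots<\tau_N$ transitions, and put $\tau_0=0$. For $i<N$, the model used on $(\tau_i,\tau_{i+1}]$ minimizes $\ell_{\tau_i}$, and its loss at $\tau_{i+1}$ exceeds the minimum by more than one. Telescoping gives
$$N+\min_\Theta\ell_{\tau_N}\le\sum_{t\le\tau_N}\|w_t-\Delta_tz_t\|^2\le\ell_{\tau_N}(\theta)+D+2\sqrt{W_TD}.$$
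By (15), $N$ is negligible. Choose a deterministic negligible integer $k\in[1,T]$ that bounds $N$. By Lemma 4(e) and Lemma 3, $S_T^{[k]}$ is negligible. So is the sum of $\|x_t\|^2$ over the switching times.

*Step 3: most models are nearly self-confirming.* Let $\Xi_t=\Xi_\theta(\hat\theta_t)$. Since $\Xi_tx_t=\Delta_tz_t-(\hat B_t-B)\eta_t$, the sum $\sum_t\|\Xi_tx_t\|^2$ is negligible.

If $t$ is not the first time of its block, then $\Xi_t=\Xi_{t-1}$ is determined before $w_{t-1}$ is drawn. Lemma 4(b) then shows that the sum of $\|\Xi_t\|^2$ over these times is negligible. Since $L\ge2$, so is the sum over all $t\le T$.

The compact set $\{\vartheta\in\Theta:J(\vartheta)\ge J(\theta)+\rho_*+\varepsilon/2\}$ contains no self-confirming model. Hence $\|\Xi_\theta\|\ge c'$ on it, and
$$\sum_{t\le T}J(\hat\theta_t)\le T\big(J(\theta)+\rho_*+\varepsilon/2\big)+C'\sum_{t\le T}\|\Xi_t\|^2. \tag{16}$$

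*Step 4: the cost.* Put $P_t=P(\hat\theta_t)$ and $F_t=F(\hat\theta_t)$. By (1) and (6),
$$c_t=\big(x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}\big)+2w_t^\top P_tF_tx_t+w_t^\top P_tw_t+\mathrm{rem}_t,$$
where
$$|\mathrm{rem}_t|\le C(\|p_t\|+\|\eta_t\|)\big(\|x_t\|+\|w_t\|+\|p_t\|+\|\eta_t\|\big).$$
We sum the four terms over $t\le T$.

- The first telescopes between switches, so its sum is negligible by Step 2.
- The second sums to at most $C\sqrt\kappa\,T$, by Lemma 4(a) with $\lambda=\sqrt\kappa$.
- The third sums to at most $\sum_tJ(\hat\theta_t)+C\sqrt\kappa\,T$, by Lemma 4(c).
- The remainders have a negligible sum, by the Cauchy–Schwarz inequality.

Combine this with (16) and choose $\kappa=\kappa(\theta,\varepsilon)$ small enough. We obtain
$$\mathbb P_\theta\big(\mathrm{Reg}_T\ge(\rho_*+\varepsilon)T\big)\le Ce^{-\kappa T}.$$
This proves part 2 for $r\le CT$. For larger $r$, part 3 gives the bound $e^{-cr}$. ∎

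## Appendix D. Proofs for Section 5

**Proof of Theorem 3.** Let $y=\ln(1/\delta)$.

*Upper bounds.* For part 1, take $\alpha=1/2$ and $\gamma=\sqrt y$. Then $b=\min\{T,\sqrt{Ty}\}$ and $b+yT/b\le2(\sqrt{Ty}+y)$, so part 1 of Theorem 2 gives the claim. For part 2, take $\alpha=1/2$ and $\gamma=1$. The expected regret is at most $C\sqrt T$. Parts 1 and 3 of Theorem 2 bound the quantile by $C\min\{y\sqrt T,\,T+y\}$.

*Lower bounds.* Since $\Theta$ has nonempty interior, it contains a regular $\theta$. Fix one and put $\rho=\rho_*(\theta)/2$. Take any $r>\max\{\mathcal Q_T^\pi(\delta),\sqrt T\}$. Then $\mathbb P_\vartheta(\mathrm{Reg}_T\ge r)\le\delta\le1/2$ for every $\vartheta\in\Theta$. So $\pi$ is $b$-efficient with $b=r$ in part 1, and with $b=C_0\sqrt T$ in part 2.

Suppose $r\le\rho T$. For small $\delta_0$, part 2 of Theorem 1 gives $y\le C'rb/T$. With $b=r$, this yields $r\ge c'\sqrt{Ty}$ and $r\ge c'y$. With $b=C_0\sqrt T$, it yields $r\ge c'y\sqrt T$.

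Suppose instead that $r>\rho T$. Part 3 of Theorem 1 gives $y\le C(r+T)\le C'r$, so $r\ge c'(T+y)$.

In both cases $r$ is at least a constant times the claimed order, and therefore so is $\max\{\mathcal Q_T^\pi(\delta),\sqrt T\}$. For large $T_0$ and small $\delta_0$, this lower bound exceeds $\sqrt T$. It thus applies to $\mathcal Q_T^\pi(\delta)$ itself. ∎
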